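\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\C}{\mathcal{C}}
\newcommand{\Bias}{\mathrm{Bias}_{a,t_1,t_2}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\rsqtx}{R^2_{T\sim U\mid X}}
\newcommand{\rsqy}{R^2_{a'Y\sim U\mid T,X}}
\newcommand{\rmin}{R^2_{\min,\C}}

\title{\bf Bias Bounds for Factor-structured Outcomes\\ from the Law of Total Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note, we give a simpler proof of the main theorem of Zheng, Wu, D'Amour and Franks, which bounds the confounding bias for every linear combination of outcomes in a factor model. By the law of total variance, the Cauchy--Schwarz inequality bounds the squared bias by a fraction of itself plus a known term. Solving this scalar inequality gives the bound, with no eigendecomposition, no evaluation of an inverse or a square root, and no partial correlation formulas. We recover the full statement and show that its collinearity condition for equality is also necessary. We then obtain the accompanying results on null control outcomes and robustness values by applying the bound to one suitably chosen outcome.
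\end{abstract}

\section{Introduction}

When an observational study records many outcomes, the same unmeasured variables are likely to confound several of them. \citet{zheng2024} build a sensitivity analysis on this idea. Their main result, Theorem 1, bounds the bias for any linear combination of outcomes in terms of its factor loadings and the odds $r/(1-r)$, where $r$ is the share of residual treatment variance explained by the confounders. Their other results describe how null control outcomes move and shorten the resulting intervals.

The original proof obtains the denominator $1-r$ by diagonalizing the conditional covariance of the confounders. In this note, we show that this computation can be omitted. If $b$ is the bias per residual standard deviation of treatment and $s$ is the norm of the outcome's loadings, then the contribution of the confounders to the outcome has variance $s^2+b^2$. The Cauchy--Schwarz inequality therefore reads
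\begin{equation}\label{eq:idea}
b^2\le r\,(s^2+b^2),
\end{equation}
and the denominator appears when $rb^2$ is moved to the left. We use this observation to 1) prove the main theorem under its original assumptions, with its equality cases, and 2) deduce the null control and robustness results from the main theorem, without solving for the set of admissible sensitivity vectors.

We compare earlier proofs in Section \ref{sec:lit} and give the model in Section \ref{sec:setup}. In Section \ref{sec:results}, we state the results and explain the arguments. Complete proofs are in Appendix \ref{sec:theory}, and Appendix \ref{sec:relax} records a consequence for overstated loadings.

\subsection{Related Literature}\label{sec:lit}

One route to the bound goes through the whitened confounders. \citet{zheng2024} write the eigendecomposition of $\Sigma=I_m-\rho\rho'$, where $\rho$ is the sensitivity vector, use it to evaluate $\Sigma^{-1/2}\rho$, and then apply the Cauchy--Schwarz inequality. \citet[Theorem 1]{kang2023} state a version for multiple treatments. For one treatment their bound contains the factor $\|\Sigma^{-1/2}\rho\|^2$, which must still be evaluated to express the result in terms of $r$.

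A second route goes through omitted variable formulas for least squares coefficients. \citet{hosman2010} and \citet{cinelli2020} compare regressions with and without a scalar confounder and rewrite the difference in partial correlations, using identities among residual variances. They treat several confounders by passing to one linear combination of them. \citet{freidling2023} shorten this argument with a calculus of partial $R^2$ values, and \citet{zhang2022} give formulas for vector responses. \citet{chernozhukov2022} obtain nonparametric bounds by applying the Cauchy--Schwarz inequality to the errors in a regression function and in a Riesz representer.

We borrow the idea of working with one linear combination of the confounders from \citet{hosman2010} and \citet[Section 4.5]{cinelli2020}, whose arguments are the closest to ours. They use it to reduce to a formula already derived for scalar confounders. Here the variance of that combination gives the bound at once, so the scalar formula is not needed.

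For null controls, \citet{zheng2024} parameterize all solutions $\rho$ of the null control equations and optimize over them. Related intervals for multiple treatments appear in \citet{zheng2021} and \citet{kang2023}. Our argument combines two familiar devices: adjusting an outcome by a linear function of the controls \citep[e.g.][]{wang2017}, and reading joint information from a bound that holds for all contrasts \citep{scheffe1953}.

\section{Setup}\label{sec:setup}

We use the homoscedastic model of \citet{zheng2024}. It has outcomes $Y\in\mathbb R^q$, a scalar treatment $T$, observed covariates $X$ and unobserved confounders $U\in\mathbb R^m$. Both $X$ and $U$ precede treatment. Write $\mu_{t\mid x}=E[T\mid X=x]$ and $\sigma^2=E[\Var(T\mid X)]>0$. Norms are Euclidean, and the zero vector counts as collinear with every vector.

\begin{assumption}[Confounder moments]\label{asm:u}
$U$ has mean zero and covariance $I_m$. For some $\rho\in\mathbb R^m$ with $\|\rho\|<1$,
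\begin{equation}\label{eq:u}
E[U\mid T=t,X=x]=\rho\,\frac{t-\mu_{t\mid x}}{\sigma},\qquad
\Cov(U\mid T=t,X=x)=\Sigma:=I_m-\rho\rho'.
\end{equation}
\end{assumption}

\begin{assumption}[Structural outcome model]\label{asm:y}
For a constant $q\times m$ matrix $\Gamma$,
\begin{equation}\label{eq:y}
Y=g(T,X)+\Gamma\Sigma^{-1/2}U+\epsilon_Y,
\end{equation}
where $\Sigma^{1/2}$ is the symmetric square root, and $\epsilon_Y$ is independent of $(T,X,U)$ with mean zero and covariance $\Delta$. The intervention $do(t)$ replaces $T$ by $t$ in \eqref{eq:y} and leaves $(X,U,\epsilon_Y)$ unchanged.
\end{assumption}

\noindent The source also assumes latent unconfoundedness, latent positivity, SUTVA and a diagonal $\Delta$. We use nothing from those conditions beyond what is stated above.

Fix treatment levels $t_1\ne t_2$; for equal levels the bias and both of its bounds are zero. The vector of population average treatment effects and its counterpart under no unobserved confounding are
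\[
\tau=E[Y\mid do(t_1)]-E[Y\mid do(t_2)],\qquad
\check\tau=E_X\big[E[Y\mid T=t_1,X]-E[Y\mid T=t_2,X]\big].
\]
The bias vector is $\beta=\check\tau-\tau$. The outcome $a'Y$ has \emph{bias} $\Bias=a'\beta$ and \emph{loading} $a'\Gamma$. We abbreviate
\[
r=\rsqtx=\|\rho\|^2,\qquad \delta=\frac{t_1-t_2}{\sigma},\qquad K=\delta^2\frac{r}{1-r}.
\]

\section{Sensitivity Analysis from One Inequality}\label{sec:results}

The results of this section are due to \citet{zheng2024} and carry the numbers they have in the arXiv version of that paper.

\subsection{Bounding the Bias}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{asm:u} and \ref{asm:y} hold, and put $\sigma^2_{a'Y}=\Var(a'Y\mid T=t,X=x)$. When this variance is positive, the share of it explained by $U$ is $\rsqy=\|a'\Gamma\|^2/\sigma^2_{a'Y}$.\footnote{The square on the norm is missing from the original statement, but is present where the same quantity is used in Appendix B of the source.} Moreover, $\Bias=\delta\,a'\Gamma\Sigma^{-1/2}\rho$ and
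\begin{equation}\label{eq:main}
\Bias^2\;\le\;\frac{(t_1-t_2)^2}{\sigma^2}\,\frac{r}{1-r}\,\|a'\Gamma\|^2
\;\le\;\frac{(t_1-t_2)^2}{\sigma^2}\,\frac{r}{1-r}\,\sigma^2_{a'Y}.
\end{equation}
The first inequality is an equality if and only if $\rho$ is collinear with $\Gamma'a$. The second is an equality when $\rsqy=1$.
\end{theorem}

\noindent The proof has a direct statistical reading. Let $W=a'\Gamma\Sigma^{-1/2}U$ be the contribution of the confounders to $a'Y$. Its variance within levels of $(T,X)$ is $s^2=\|a'\Gamma\|^2$. Its variance between levels is $b^2$, where $b=\Bias/\delta$. If $W\neq0$, its squared correlation with the residual treatment is therefore $b^2/(s^2+b^2)$. Inequality \eqref{eq:idea} says that $W$ explains no more of the treatment than all of $U$ does.

\begin{corollary}\label{cor:global}
Let $d_1$ be the top singular value of $\Gamma$, with left and right singular vectors $u_1$ and $v_1$. Then $\Bias^2\le Kd_1^2$ whenever $\|a\|=1$, with equality if $a=u_1$ and $\rho$ is collinear with $v_1$. The bias vanishes if $\Gamma'a=0$.
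\end{corollary}

\subsection{Null Control Outcomes}

Let $\C$ index a set of outcomes with $\tau_\C=0$, where the subscript selects rows. Writing $\dagger$ for the pseudoinverse, define
\[
h=\Gamma_\C^\dagger\check\tau_\C,\qquad
P^\perp=I_m-\Gamma_\C^\dagger\Gamma_\C,\qquad
p=P^\perp\Gamma'a.
\]
If $\C$ is empty, then $h=0$ and $P^\perp=I_m$. As in the source, a sensitivity analysis holds $\check\tau$, $\Gamma$ and $\sigma$ fixed and lets $\rho$ range over the open unit ball, with $\tau=\check\tau-\beta$ determined by Theorem \ref{thm:main}.

\begin{proposition}\label{prop:min}
Let Assumptions \ref{asm:u} and \ref{asm:y} hold with $\tau_\C=0$. Then $\check\tau_\C$ belongs to the column space of $\Gamma_\C$, and
\[
r\ge\rmin:=\frac{\|h\|^2}{\delta^2+\|h\|^2}.
\]
\end{proposition}

\begin{theorem}\label{thm:null}
In the setting of Proposition \ref{prop:min},
\begin{equation}\label{eq:null}
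\big|\Bias-a'\Gamma\Gamma_\C^\dagger\check\tau_\C\big|
\le\|a'\Gamma P^\perp\|\sqrt{\delta^2\left(\frac{r}{1-r}-\frac{\rmin}{1-\rmin}\right)}.
\end{equation}
For $p\ne0$, both endpoints are attained at every $r\in[\rmin,1)$. If $\Gamma$ is identified up to right multiplication by an orthogonal matrix, then so is $h$, the value $\rmin$ is identified, and the endpoints are identified given $r$.
\end{theorem}

\noindent Theorem \ref{thm:main} concerns one outcome at a time, but it holds for every linear combination, including those that mix $a'Y$ with the controls. For $p\neq 0$, we exhibit such a combination whose bias equals the squared norm $w$ of its loading. Theorem \ref{thm:main} then gives $w^2\le Kw$, and $w\le K$ is exactly \eqref{eq:null}.

\subsection{Robustness}

The combined robustness value $RV^\Gamma_{a,\C}$ is the least $\|\rho\|^2$ for which $a'\tau=0$ and $\tau_\C=0$. For empty $\C$ it is denoted $RV^\Gamma_a$.

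\begin{theorem}\label{thm:rv}
In the setting of Proposition \ref{prop:min}, suppose that $p\neq0$. Then
\[
RV^\Gamma_{a,\C}=\frac{w_\C}{1+w_\C}\ge\max\big(\rmin,RV^\Gamma_a\big),\qquad
w_\C=\frac1{\delta^2}\left[\|h\|^2+\frac{(a'\check\tau-a'\Gamma h)^2}{\|p\|^2}\right].
\]
In particular, $RV^\Gamma_a=\omega/(1+\omega)$ with $\omega=(a'\check\tau)^2/(\delta^2\|a'\Gamma\|^2)$.
\end{theorem}

\noindent The condition $p\ne0$ is needed for the formula to be defined, and the original proof imposes it too. When $p=0$, Theorem \ref{thm:null} already determines $a'\tau$.

\section{Discussion}

The original proof of Theorem \ref{thm:main} is not long, and its main computation is that of $\Sigma^{-1/2}\rho$. Our proof removes that computation. The bound uses $\Sigma$ only through the quadratic form $v'\Sigma v=\|v\|^2-(v'\rho)^2$, so the same lines prove it when $\Sigma^{-1/2}$ in \eqref{eq:y} is replaced by $L^{-1}$ for any square matrix with $LL'=\Sigma$.

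For the equality case we also use the fact that $\Sigma^{1/2}$ commutes with its square. Some property of the symmetric root is needed there, because the collinearity condition depends on that choice. If $m=2$ and $L=\Sigma^{1/2}O$ for a quarter turn $O$, then collinearity of $\rho$ and $\Gamma'a$ gives zero bias.

Finally, our derivation of the null control interval uses the model only through the bound \eqref{eq:main}. Any extension of that bound which holds for all $a$ with a common constant will therefore bring a null control interval with it.

\appendix
\section{Theory}\label{sec:theory}

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:global}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $v=\Sigma^{-1/2}\Gamma'a$ and $b=v'\rho$, so that $a'Y=a'g(T,X)+v'U+a'\epsilon_Y$. Intervening on $T$ leaves $v'U$ unchanged, whereas by \eqref{eq:u} its conditional means at $(t_1,x)$ and $(t_2,x)$ differ by $\delta b$. Hence $\Bias=\delta b$, as claimed.

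Since $\|a'\Gamma\|^2=v'\Sigma v=\|v\|^2-b^2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:key}
b^2\le\|\rho\|^2\|v\|^2=r\big(\|a'\Gamma\|^2+b^2\big).
\end{equation}
Solving for $b^2$ gives the first inequality in \eqref{eq:main}.

Equality holds exactly when $v$ and $\rho$ are collinear. The invertible matrix $\Sigma^{1/2}$ commutes with $I_m-\Sigma=\rho\rho'$, so it maps the range of $\rho\rho'$, which is the span of $\rho$, onto itself. Thus $v$ is collinear with $\rho$ exactly when $\Gamma'a=\Sigma^{1/2}v$ is.

Finally, $\sigma^2_{a'Y}=v'\Sigma v+a'\Delta a=\|a'\Gamma\|^2+\Var(a'Y\mid T,X,U)$. This gives the formula for $\rsqy$, the second inequality and its equality case.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:global}]
Apply Theorem \ref{thm:main}, noting that $\|a'\Gamma\|\le d_1\|a\|$ and $\Gamma'u_1=d_1v_1$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:min}, Theorem \ref{thm:null} and Theorem \ref{thm:rv}}

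\begin{proof}[Proof of Proposition \ref{prop:min}]
We have just shown that
\begin{equation}\label{eq:all}
(d'\beta)^2\le K\|d'\Gamma\|^2\quad\text{for all }d\in\mathbb R^q,
\end{equation}
and the controls satisfy $\beta_\C=\check\tau_\C$. Applied to the outcome $\lambda'Y_\C$, \eqref{eq:all} shows that $\lambda'\Gamma_\C=0$ implies $\lambda'\check\tau_\C=0$. Thus $\check\tau_\C$ is in the column space of $\Gamma_\C$.

Let $F=\Gamma_\C^\dagger Y_\C$. The matrix $P^\perp$ is an orthogonal projection with $P^\perp h=0$, so the outcome $h'F$ has loading $h'(I_m-P^\perp)=h'$. Its bias is $h'\Gamma_\C^\dagger\check\tau_\C=\|h\|^2$. By \eqref{eq:all}, $\|h\|^4\le K\|h\|^2$. Hence $\|h\|^2\le K$, which is equivalent to $r\ge\rmin$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:null}]
The adjusted outcome $a'Y-a'\Gamma F$ has loading $p'$ and bias $\eta:=a'\beta-a'\Gamma h$. Apply \eqref{eq:all} to
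\[
Y_\theta=h'F+\theta\,(a'Y-a'\Gamma F),\qquad\theta\in\mathbb R.
\]
Since $h'p=0$, we obtain
\[
\big(\|h\|^2+\theta\eta\big)^2\le K\big(\|h\|^2+\theta^2\|p\|^2\big).
\]
If $p=0$, letting $\theta\to\infty$ forces $\eta=0$. Otherwise take $\theta=\eta/\|p\|^2$. The two expressions in parentheses are then equal, so
\begin{equation}\label{eq:w}
\|h\|^2+\frac{\eta^2}{\|p\|^2}\le K.
\end{equation}
In both cases $\eta^2\le\|p\|^2(K-\|h\|^2)$. This is \eqref{eq:null}, because $\|h\|^2=\delta^2\rmin/(1-\rmin)$.

For attainment, fix any $\theta$ and put $z=h+\theta p$, so that $Y_\theta$ has loading $z'$. Choose $\rho$ collinear with $z$ and of the length that makes $K=\|z\|^2$. We claim that $\beta=\Gamma z$ for one choice of the sign of $\rho$. This is clear if $z=0$. Otherwise $\delta\Sigma^{-1/2}\rho=\xi z$ for a scalar $\xi$, since $\Sigma^{-1/2}$ preserves the span of $\rho$. Then $\beta=\xi\Gamma z$, and $Y_\theta$ has bias $\xi\|z\|^2$. The equality case of Theorem \ref{thm:main} gives $\xi^2=1$, and reversing $\rho$ reverses $\xi$, which proves the claim. For this $\rho$,
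\begin{equation}\label{eq:attain}
\beta_\C=\Gamma_\C h=\check\tau_\C,\qquad
\eta=\theta\|p\|^2,\qquad K=\|h\|^2+\theta^2\|p\|^2,
\end{equation}
where the first relation uses $\Gamma_\C p=0$ and Proposition \ref{prop:min}. Thus when $p\neq0$, every real value of $\eta$ occurs with $\tau_\C=0$ and equality in \eqref{eq:w}. In particular, both endpoints are attained at every $r\in[\rmin,1)$.

Replacing $\Gamma$ by $\Gamma O$ with $O$ orthogonal replaces $h$ by $O'h$ and $p$ by $O'p$. This leaves $\|h\|$, $\|p\|$ and $a'\Gamma h$ unchanged, which proves the identification claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rv}]
The condition $a'\tau=0$ says that $\eta=a'\check\tau-a'\Gamma h$. For this $\eta$, inequality \eqref{eq:w} reads $w_\C\le r/(1-r)$, and \eqref{eq:attain} shows that equality is possible. The least admissible $r$ is therefore $w_\C/(1+w_\C)$. It is at least $\rmin$ by Proposition \ref{prop:min}, and at least $RV^\Gamma_a$ because dropping constraints cannot raise a minimum. Taking $\C$ empty gives the formula for $RV^\Gamma_a$.
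\end{proof}

\section{Overstated Loadings}\label{sec:relax}

An analyst may attribute more of the residual covariance to confounders than they actually produce. \citet[Appendix B]{zheng2024} show that the intervals of Theorem \ref{thm:main} remain valid when some latent factors are not confounders. With null controls, enlarging the loadings also moves the center of the interval, so validity is less evident. It follows directly from the argument above.

\begin{proposition}
In the setting of Proposition \ref{prop:min}, let $G$ be a matrix with $q$ rows such that $GG'-\Gamma\Gamma'$ is positive semidefinite. Then Proposition \ref{prop:min} and inequality \eqref{eq:null} hold for the true $r$ and the true bias, with $G$ in place of $\Gamma$ in all other quantities.
\end{proposition}

\begin{proof}
Since $\|d'\Gamma\|\le\|d'G\|$ for every $d$, inequality \eqref{eq:all} holds with $G$. The proofs of Proposition \ref{prop:min} and of \eqref{eq:null} use only \eqref{eq:all} and $\beta_\C=\check\tau_\C$.
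\end{proof}

\end{document}
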